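# Efficient Stochastic Optimization from Directional Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local asymptotic minimax risk, including its constant, of smooth strongly convex stochastic optimization when each sample reveals one directional derivative. Over shrinking Wasserstein-$p$ neighborhoods of any noise law with $p$ moments, the risk is the squared cost of the cheapest decomposition of the influence function into ridge polynomials of degree at most $\lfloor p/2\rfloor$. For $2\le p<4$ it equals $(\operatorname{tr}V^{1/2})^2$, where $V$ is the sandwich covariance. Higher moments allow nonlinear use of the observations and can divide this constant by as much as $\min\{\lfloor p/2\rfloor,d\}$, a factor attained by categorical noise. The lower bound covers all adaptive algorithms, and a one-step Newton estimator attains it.

## 1 Introduction

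Simultaneous perturbation, two-point bandit methods, and forward gradient methods extract one number from each sample: the slope of the sample loss along a chosen direction (Spall, 1992; Nesterov and Spokoiny, 2017; Baydin et al., 2022). When the whole stochastic gradient is observed, the best attainable accuracy is known exactly. Let $H$ be the Hessian and $S$ the covariance of the gradient noise $\xi$ at the minimizer. Averaged stochastic gradient descent has limiting covariance $V=H^{-1}SH^{-1}$, and this is locally minimax (Polyak and Juditsky, 1992; Duchi and Ruan, 2021). With one direction per sample, minimax rates are known, as are the covariances of particular algorithms. The optimal constant has, to our knowledge, remained open.

One difficulty is that an algorithm controls both the directions and the use of the answers. Standard methods multiply each answer by a vector, but projections in different directions also obey nonlinear relations. With $z(t)=t^2-t$, every $v\in\mathbb R^2$ satisfies
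$$
v_1+v_2=(v_1-v_2)^2+z(v_1+v_2)-2z(v_1)-2z(v_2).
$$
Suppose the stochastic gradient is usually close to $0$, $e_1$, or $e_2$. The last three terms then have little variance and need few samples. Almost every query can go to the direction $(1,-1)$, where it informs both coordinates of the mean. The resulting estimate is unbiased whatever the true law is.

We show that polynomial identities of this kind account for all possible savings. If the noise law is known only up to a small Wasserstein-$p$ distance, the limit of $n$ times the minimax mean squared error is
$$
\Big(\inf\Big\{\sum_j\|g_j(s_j\cdot\xi)\|_{L^2}\ :\ \sum_jg_j(s_j\cdot v)=H^{-1}v\ \text{ for all }v\Big\}\Big)^2. \tag{1}
$$
Here the sums are finite, the $s_j$ are directions, and the $g_j$ are vector-valued polynomials of degree at most $\lfloor p/2\rfloor$. No density or symmetry is assumed.

The constant in (1) is a step function of $p$, with possible drops at $p=4,6,8,\ldots$ Below four moments it depends on $V$ alone, and linear estimators are optimal. From four moments on they can be strictly suboptimal. We find the largest possible gap for every $p$ and, when $V$ is isotropic, characterize the laws that have a gap.

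### 1.1 Related work

Duchi et al. (2015) obtain minimax rates for convex optimization with two function values per sample. Those bounds are worst-case over a class and do not identify the constant at an instance. Sadegh and Spall (1998) and Ma and Huang (2025) optimize the perturbation law within given families of linear gradient estimators.

The closest work is Chen et al. (2024). They derive the covariance of averaged Kiefer–Wolfowitz iterates and study the choice of search directions. Chang et al. (2026) give the covariance when a general independent random operator multiplies the stochastic gradient, and we use their formula in Section 4.1. Our lower bound applies beyond these recursions, and our estimator can improve on all of their rank one versions. Jiang and Pananjady (2026) study instance optimality in finite samples without the directional restriction.

Several ingredients are classical. Expressing an optimal design as a norm minimization goes back to Elfving (1952). A squared trace of a square root appears in quantum state estimation (Gill and Massar, 2000), and D'Ariano and Paris (1999) reduce variance in tomography by adding estimators of zero. The lower bound uses the van Trees argument of Gill and Levit (1995) and the Fourier analysis of the Radon transform (Helgason, 1999). The new step is to choose a nearby heavy-tailed law under which approximate ridge decompositions reduce to exact polynomial identities of bounded degree.

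Section 2 defines the model and the estimator. Section 3 states the minimax results, and Section 4 evaluates the constant. Appendix A contains the proofs.

## 2 Directional queries and a one-step estimator

Fix $d\ge2$ and $p\in[2,\infty)$, and put $D=\lfloor p/2\rfloor$. An *instance* consists of an objective $F:\mathbb R^d\to\mathbb R$ with minimizer $x_\star$ and a measurable family $(P_x)$ of centered laws on $\mathbb R^d$. In round $t\le n$, an algorithm chooses a point $x_t$ and a unit vector $s_t$, using its history and private randomness. It observes
$$
Y_t=s_t\cdot\{\nabla F(x_t)+\xi_t\},\qquad \xi_t\sim P_{x_t}\ \text{given the past}.
$$
The loss of its output $\hat x$ is $|A(\hat x-x_\star)|^2$, where $A$ is a given invertible matrix. Write
$$
H=\nabla^2F(x_\star),\quad P=P_{x_\star},\quad S=\operatorname{Cov}(P),\quad B=AH^{-1},\quad V=BSB^\top .
$$

A *design for $B$* is a finite family of unit vectors $s_j$ and polynomials $g_j:\mathbb R\to\mathbb R^d$ of degree at most $D$ such that $\sum_jg_j(s_j\cdot v)=Bv$ for all $v$. Its cost under $P$ is $\sum_j\|g_j(s_j\cdot\xi)\|_{L^2(P)}$. Let $\mathcal C_D(B,P)$ be the infimum of these costs.

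The cost depends only on moments of order at most $2D$. For $g(t)=\sum_{k=0}^Da_kt^k$ and a positive semidefinite matrix $M$, put $\|g\|_M^2=\sum_{k,l}M_{kl}\,a_k\cdot a_l$. Then $\|g(s\cdot\xi)\|_{L^2(P)}=\|g\|_{M_P(s)}$, where
$$
M_P(s)=\big(\mathbb E_P(s\cdot\xi)^{k+l}\big)_{0\le k,l\le D}.
$$
Fix a finite set $\mathcal S$ of unit vectors such that, for each $k\le2D$, the powers $(s\cdot v)^k$ with $s\in\mathcal S$ span the homogeneous polynomials of degree $k$. Moments in all directions follow from those in $\mathcal S$ by linear interpolation.

**Algorithm 1 (one-step estimation with a learned design).** Let $m=\lfloor n^{9/10}\rfloor$ and $R=2\lceil\log^2n\rceil+1$. A *robust mean* is the median of $R$ independent averages, each based on $m$ fresh answers.

1. Starting at zero, take $m$ steps $x\leftarrow x-t^{-9/10}d\,Y_ts_t$, where $s_t$ is a uniformly random coordinate vector. Let $\tilde x$ be the coordinatewise median of $R$ independent runs.
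2. Estimate each coordinate of the gradient at $\tilde x$ and at the points $\tilde x+n^{-1/5}e_i$ by robust means. Form $\tilde H$ from the difference quotients, and put $\tilde B=A\tilde H^{-1}$.
3. At $\tilde x$, estimate $\mathbb EY^k$ by robust means for $s\in\mathcal S$ and $k\le2D$. Interpolate to all directions, form the moment matrices, and add $I/\log n$. Call the result $\hat M(s)$.
4. Choose a design for $\tilde B$, with all $g_j\neq0$, whose cost $\Gamma=\sum_j\|g_j\|_{\hat M(s_j)}$ is within $1/n$ of the infimum. Put $\pi_j=\|g_j\|_{\hat M(s_j)}/\Gamma$.
5. In each of the $n'$ remaining rounds, draw $J_t\sim\pi$ and query $(\tilde x,s_{J_t})$. Define $A\hat x$ as the projection of
$$
A\tilde x-\frac1{n'}\sum_t\frac{g_{J_t}(Y_t)}{\pi_{J_t}}
$$
onto the ball of radius $n$ about the origin.

The algorithm returns zero if the budget is too small, if $\tilde H$ is singular, or if some $\hat M(s)$ is not positive definite. Step 4 can be made measurable by searching a countable dense list of designs for $I$, each multiplied by $\tilde B$.

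## 3 Local minimax risk and its attainment

### 3.1 Conditions and the efficiency constant

Let $W_p$ denote the Wasserstein distance of order $p$.

**Assumption 3.1.** For some $0<\mu\le L$, the Hessian of $F$ is $L$-Lipschitz and satisfies $\mu I\preceq\nabla^2F\preceq LI$. The noise satisfies $\|\xi\|_{L^p(P_x)}\le L(1+|x|)$, and $W_p(P_x,P)\to0$ as $x\to x_\star$.

For $0<\delta<\mu/2$, let $\mathcal N_\delta$ contain the instances $(F',(P'_x))$ satisfying two conditions:

- $F'-F$ is $C^3$, and its derivatives of orders one, two, and three are bounded by $\delta$ in operator norm;
- $\sup_xW_p(P'_x,P_x)\le\delta$.

With $x'_\star$ the minimizer of $F'$, define
$$
\mathcal R_n(\delta)=\inf_{\text{algorithms}}\ \sup_{\mathcal N_\delta}\ n\,\mathbb E|A(\hat x-x'_\star)|^2 .
$$
The algorithms in this infimum may depend on the central instance and on $\delta$.

**Theorem 3.2.** Under Assumption 3.1,
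$$
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)
=\mathcal C_D(B,P)^2 .
$$

The cost of a fixed design is continuous in $W_p$ because $2D\le p$, and this gives the upper bound. For the lower bound, the neighborhood contains mixtures with a Student law whose moment of order $2D+2$ is infinite. Under such a mixture, approximate ridge decompositions are no cheaper than exact ones of degree $D$. A separating hyperplane then supplies a perturbation that moves the minimizer and is hard to detect in every direction.

### 3.2 Attainment without knowledge of the instance

Call $P$ *nondegenerate* if no projection $s\cdot\xi$ with $|s|=1$ is supported on $D$ or fewer points. For $D=1$ this means $S\succ0$.

**Theorem 3.3.** Suppose Assumption 3.1 holds, and either $p$ is not an even integer or $P$ is nondegenerate. Then Algorithm 1 satisfies
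$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{\mathcal N_\delta}\ n\,\mathbb E|A(\hat x-x'_\star)|^2=\mathcal C_D(B,P)^2 .
$$

The algorithm uses only $n$, $D$, and $A$. Learning the Hessian and the design therefore has no first order cost.

### 3.3 Differences of two function values

**Corollary 3.4.**

(i) Consider instances whose stochastic gradient is $\nabla f(x,Z)$, where $f(\cdot,Z)$ is $C^1$ and $\|\nabla f(x,Z)-\nabla f(y,Z)\|_{L^p}\le L'|x-y|$ for a fixed $L'$. The upper bound in Theorem 3.3 holds uniformly over such instances in $\mathcal N_\delta$ when each answer is replaced by $n\{f(x+s/n,Z)-f(x,Z)\}$.

(ii) Suppose $P_x\equiv P$, and restrict $\mathcal N_\delta$ to noise laws that do not depend on $x$. Let a query be any pair $(x,y)$, with answer $F(x)-F(y)+\xi\cdot(x-y)$. Then Theorem 3.2 holds for this oracle.

## 4 Exact comparisons

We write $\mathcal C_D$ for $\mathcal C_D(B,P)$.

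### 4.1 Linear estimators

**Proposition 4.1.** For every $P$, $\mathcal C_1=\operatorname{tr}V^{1/2}$. If $(\lambda_i,u_i)$ are orthonormal eigenpairs of $V$, an optimal design uses the directions of $B^\top u_i$, with respective costs $\sqrt{\lambda_i}$.

For $2\le p<4$, the minimax constant is therefore $(\operatorname{tr}V^{1/2})^2$ at every instance. It lies between the full gradient value $\operatorname{tr}V$ and $d\operatorname{tr}V$.

An averaged random direction method multiplies the stochastic gradient by an independent rank one matrix $as^\top$ with invertible mean $\bar\Pi$. Under the conditions of its central limit theorem, its limiting covariance is
$$
H^{-1}\bar\Pi^{-1}\,\mathbb E\{(s^\top Ss)\,aa^\top\}\,\bar\Pi^{-\top}H^{-1}
$$
(Chang et al., 2026, Theorem 3.4; Chen et al., 2024, treat symmetric sketches with mean $I$). By Jensen's inequality and convexity of the nuclear norm, the corresponding asymptotic loss satisfies
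$$
\mathbb E\{|B\bar\Pi^{-1}a|^2|S^{1/2}s|^2\}
\ge\big\|\mathbb E\{B\bar\Pi^{-1}as^\top S^{1/2}\}\big\|_{\rm nuc}^2=\mathcal C_1^2 .
$$
No direction law takes these methods below $\mathcal C_1^2$, and the usual choices can be much worse. When $A=I$ and $S=H^2$, we have $\mathcal C_1^2=d^2$. Uniform spherical directions instead give $\frac d{d+2}(\operatorname{tr}H^2\operatorname{tr}H^{-2}+2d)$, which is unbounded in the condition number.

### 4.2 The value of higher moments

**Theorem 4.2.** For every centered $P$ with $2D$ moments,
$$
\frac{\mathcal C_1^2}{\min\{D,d\}}\le\mathcal C_D^2\le\mathcal C_1^2 .
$$
The upper bound is an equality for elliptical laws. The lower bound is an equality for every $D$ when $B\xi$ is uniform on the vertices of a centered regular simplex. In addition, $\mathcal C_D(B,P*N(0,\sigma^2I))\to\mathcal C_D(B,P)$ as $\sigma\to0$.

For simplex noise with $V=I$, the minimax constant is $d^2$ for $p\in[2,4)$, then $d^2/2$ on $[4,6)$, then $d^2/3$ on $[6,8)$, and so on. It reaches the full gradient value $d$ at $p=2d$ and stays there. By the last assertion, nearly the same drops occur for smooth densities.

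Strict improvement does not require clustered noise.

**Proposition 4.3.** Suppose $V=I$, and put $\zeta=B\xi$. Then $\mathcal C_D=\mathcal C_1$ if and only if $|s|^2$ divides the polynomial $s\mapsto\mathbb E(s\cdot\zeta)^k$ for every $3\le k\le D+1$.

For example, let $\zeta$ have i.i.d. coordinates, and evaluate these polynomials at the complex point $(1,\mathrm i,0,\ldots,0)$. Nonzero skewness makes every method of Section 4.1 inefficient for $p\ge4$. Nonzero excess kurtosis does so for $p\ge6$.

## 5 Concluding remarks

With one directional derivative per sample, the efficiency constant depends on how many moments of the noise are controlled. Polynomial identities between projections determine this dependence exactly.

The results let $n$ grow before the neighborhood shrinks, and they do not quantify the sample size at which the limit becomes accurate. We also make no claim about the cost of computing a design when $D\ge2$ and $d$ is large. Several directions per sample would require a different analysis, because overlapping subspaces satisfy relations that are not polynomial.

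## Appendix A Proofs

We use one monotonicity property twice. For $P_\sigma=P*N(0,\sigma^2I)$,
$$
\mathcal C_D(B,P)\le\mathcal C_D(B,P_\sigma). \tag{2}
$$
To see this, replace each $g_j$ in a design by $t\mapsto\mathbb Eg_j(t+\sigma s_j\cdot Z)$, with $Z\sim N(0,I)$. The result is again a design for $B$. By Jensen's inequality, its cost under $P$ is at most the original cost under $P_\sigma$.

### A.1 A least favorable score

**Lemma A.1.** Let $0<c<\mathcal C_D(B,P)$ and $\rho>0$. There are a centered law $Q$ with a positive density and $W_p(Q,P)\le\rho$, and a bounded $h:\mathbb R^d\to\mathbb R^d$ with $\mathbb E_Qh=0$, such that $K=\mathbb E_Q\{\xi h(\xi)^\top\}$ is invertible and
$$
\sup_{|s|=1}\mathbb E_Q\big|\mathbb E_Q(h\mid s\cdot\xi)\big|^2\le1,\qquad \operatorname{tr}(BK)>c .
$$

*Proof.* **Choice of $Q$.** Let $G$ be the rotation invariant Student law with $2D+2$ degrees of freedom. It has a finite $p$th moment because $p<2D+2$. Its projections have a common density $\gamma(t)\asymp(1+|t|)^{-2D-3}$, so a polynomial belongs to $L^2(\gamma)$ exactly when its degree is at most $D$.

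Put $Q=(1-\epsilon)P_\sigma+\epsilon G$. For small $\epsilon,\sigma>0$, we have $W_p(Q,P)\le\rho$ and, by (2),
$$
\mathcal C_D(B,Q)\ge\sqrt{1-\epsilon}\;\mathcal C_D(B,P)>c. \tag{3}
$$
The density $q(s,t)$ of $s\cdot\xi$ under $Q$ is jointly continuous and at least $\epsilon\gamma(t)$. It is invariant under the reflection $(s,t)\mapsto(-s,-t)$.

Let $\mathcal K$ be the closed convex hull in $L^2(Q;\mathbb R^d)$ of all functions $v\mapsto g(s\cdot v)$ of norm at most $c$, where $g$ is measurable. We claim that $v\mapsto Bv$ does not belong to $\mathcal K$. Suppose that it does.

**Passing to an integral representation.** There are finitely supported probability measures $\nu_k$ on the unit sphere $\mathbb S$, and functions $g_k$, such that
$$
u_k(v):=\int g_k(s,s\cdot v)\,\nu_k(ds)\to Bv\ \text{ in }L^2(Q),\qquad \iint|g_k|^2q\,dt\,d\nu_k\le c^2 .
$$
We may split each term equally between $s$ and $-s$ and merge terms with the same direction. Thus $\nu_k$ and $g_k$ can be taken reflection invariant. Along a subsequence, $\nu_k$ converges weakly to a symmetric probability measure $\nu$.

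Let $\mathcal T$ be the space of continuous maps $\varphi:\mathbb S\times\mathbb R\to\mathbb R^d$ that decay faster than every power of $|t|$, uniformly in $s$. Cauchy–Schwarz gives
$$
\Big|\iint g_k\cdot\varphi\,dt\,d\nu_k\Big|\le c\Big(\iint\frac{|\varphi|^2}q\,dt\,d\nu_k\Big)^{1/2}.
$$
The inner integral on the right is continuous in $s$ by dominated convergence. A Banach limit of the integrals on the left therefore defines a linear functional on $\mathcal T$ that obeys the same bound with $\nu$ in place of $\nu_k$. By the Hahn–Banach and Riesz theorems, this functional equals $\iint g\cdot\varphi\,dt\,d\nu$ for some $g$ with
$$
\iint|g|^2q\,dt\,d\nu\le c^2. \tag{4}
$$
The functional, $q$, and $\nu$ are reflection invariant. After averaging $g$ with its reflection, so is $g$.

For a Schwartz function $\phi$ on $\mathbb R^d$, let $\mathsf R\phi(s,t)$ be its integral over the hyperplane $s\cdot v=t$. This function is continuous and decays rapidly in $t$, uniformly in $s$. Fubini's theorem gives $\int u_k\phi\,dv=\iint g_k\,\mathsf R\phi\,dt\,d\nu_k$. The density of $Q$ has a polynomial lower bound, so $u\mapsto\int u\phi\,dv$ is continuous on $L^2(Q)$. Hence
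$$
\iint g(s,t)\,\mathsf R\phi(s,t)\,dt\,\nu(ds)=\int Bv\,\phi(v)\,dv \tag{5}
$$
for all real, and therefore all complex, Schwartz functions $\phi$.

**The profiles are polynomials.** Take $a\in C^\infty(\mathbb S)$ and $b\in C_c^\infty(0,\infty)$. Define $\phi$ and $\psi$ through their Fourier transforms, by $\hat\phi(\omega)=a(\omega/|\omega|)\,b(|\omega|)$ and $\hat\psi=b$. Since $\hat\phi$ vanishes near zero, the right side of (5) is zero.

The Fourier transform of $\mathsf R\phi(s,\cdot)$ at $r$ is $\hat\phi(rs)$, so
$$
\mathsf R\phi(s,t)=a(s)\psi(t)+a(-s)\psi(-t).
$$
By reflection invariance, (5) becomes
$$
2\int a(s)\Big\{\int g(s,t)\psi(t)\,dt\Big\}\nu(ds)=0 .
$$
The function in braces is $\nu$-integrable by (4), and $a$ is arbitrary. It therefore vanishes for $\nu$-almost every $s$.

Apply this to a countable family of functions $b$ that is dense in $C_c^\infty(0,\infty)$ for the Schwartz topology. Because $g$ is real, complex conjugation covers negative frequencies. For almost every $s$, the function $g(s,\cdot)\in L^2(\gamma)$ is thus a tempered distribution whose Fourier transform is supported at zero. It is a polynomial, and its degree is at most $D$.

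By (4) and equivalence of norms in finite dimension, the coefficients of $g(s,\cdot)$ are square integrable under $\nu$. Equation (5) now gives the polynomial identity $\int g(s,s\cdot v)\,\nu(ds)=Bv$.

Consider the integrable map that sends $s$ to the pair formed by the polynomial $v\mapsto g(s,s\cdot v)$ and its $L^2(Q)$ norm. It takes values in a finite-dimensional space, so its mean is a finite convex combination of its values. This combination is a design for $B$ whose cost under $Q$ is at most $c$, by (4). That contradicts (3) and proves the claim.

**Separation.** Put $[h]=\sup_s\|\mathbb E_Q(h\mid s\cdot\xi)\|_{L^2(Q)}$. The support function of $\mathcal K$ is $c[h]$. Some $h\in L^2(Q;\mathbb R^d)$ therefore satisfies
$$
\operatorname{tr}(BK)=\mathbb E_Q(h\cdot B\xi)>c[h]. \tag{6}
$$
Both sides are continuous in $L^2(Q)$, so we may take $h$ bounded. Centering $h$ preserves the left side and does not increase the right side.

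Next add to $h$ a small multiple of the centered version of $\xi\mathbf 1\{|\xi|\le1\}$. This adds a multiple of a positive definite matrix to $K$. It therefore makes $K$ invertible for all but finitely many multiples, and a small one preserves (6). Finally, $[h]>0$, since $[h]=0$ would imply $K=0$. Dividing $h$ by $[h]$ completes the proof. ∎

### A.2 Proof of the lower bound in Theorem 3.2

There is nothing to prove if $\mathcal C_D(B,P)=0$. Otherwise fix $\delta$, a number $0<c<\mathcal C_D(B,P)$, and $\tau>0$. Take $Q,h,K$ from Lemma A.1 with $\rho=\delta/3$. Choose $r>0$ such that $W_p(P_x,P)\le\delta/3$ whenever $|x-x_\star|<r$.

**A local family.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Put $\chi(x)=\chi_0(\beta\log(|x-x_\star|/r))$, with $\chi(x_\star)=1$. This function is smooth, equals one near $x_\star$, and is supported in $|x-x_\star|<r$. It satisfies $|x-x_\star||\nabla\chi(x)|\le\beta\sup|\chi_0'|$. For sufficiently small $\beta>0$, the matrix
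$$
T(x)=K^{-1}\{\chi(x)I+\nabla\chi(x)(x-x_\star)^\top\}K
$$
thus has operator norm at most $1+\tau$ for all $x$. Define
$$
F_\theta(x)=F(x)+\chi(x)\,(x-x_\star)\cdot K\theta,\qquad\text{so that}\qquad \nabla F_\theta(x)=\nabla F(x)+KT(x)\theta .
$$

For small $u$, the measure $Q_u=(1+u\cdot h)Q$ is a probability law with mean $Ku$. When $|x-x_\star|<r$, let the noise at $x$ be the centered version of $Q_{T(x)\theta}$. Elsewhere keep $P_x$. The centered version of $Q_u$ tends to $Q$ in $W_p$ as $u\to0$. These instances therefore belong to $\mathcal N_\delta$ for all sufficiently small $\theta$.

**Information.** Inside the ball, an answer is $s\cdot\nabla F(x)+s\cdot\xi$ with $\xi\sim Q_{T(x)\theta}$. Outside it, $T(x)=0$ and the law of the answer does not depend on $\theta$.

Let $h_s(t)$ be a bounded, jointly measurable version of $\mathbb E_Q(h\mid s\cdot\xi=t)$. For any algorithm, the likelihood ratio of its transcript with respect to $\theta=0$ is
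$$
\mathcal L_\theta=\prod_{t=1}^n\big\{1+\theta\cdot T(x_t)^\top h_{s_t}\big(Y_t-s_t\cdot\nabla F(x_t)\big)\big\}.
$$
The scores of the factors are martingale differences under $\theta$. By Lemma A.1, each has conditional second moment at most $(1+\tau)^2/(1-C|\theta|)$, where $C=(1+\tau)\sup|h|$. For small $\theta$, it follows that
$$
\mathbb E_\theta|\nabla_\theta\log\mathcal L_\theta|^2\le n(1+\tau)^3 .
$$

**The van Trees step.** For small $\theta$, the minimizer $x_\theta$ of $F_\theta$ solves $\nabla F(x_\theta)=-K\theta$. The map $\Psi(\theta)=-Ax_\theta$ is therefore $C^1$, with $\operatorname{div}\Psi(0)=\operatorname{tr}(BK)>c$.

Fix a ball of parameters, independent of $n$, on which all the preceding statements hold and $\operatorname{div}\Psi\ge c$. Let $w$ be a smooth prior density supported in this ball, with $\mathcal I(w)=\int|\nabla w|^2/w<\infty$. For an algorithm with finite Bayes risk, put $\hat\Psi=-A\hat x$. Integration by parts in $\theta$ gives
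$$
\mathbb E\{(\hat\Psi-\Psi(\theta))\cdot\nabla_\theta\log(w\mathcal L_\theta)\}=\mathbb E\operatorname{div}\Psi(\theta)\ge c .
$$
The prior score and the likelihood score are orthogonal. Cauchy–Schwarz therefore yields
$$
\mathcal R_n(\delta)\ge\frac{nc^2}{n(1+\tau)^3+\mathcal I(w)} .
$$
Let $n\to\infty$, then $\tau\downarrow0$ and $c\uparrow\mathcal C_D(B,P)$. ∎

### A.3 Proofs of the upper bounds

*Proof of Theorem 3.3.* The lower bound follows from Section A.2. Below, constants $C$ are uniform over $\mathcal N_\delta$. The symbol $\omega$ denotes deterministic nonnegative quantities with $\lim_{\delta\downarrow0}\limsup_n\omega=0$.

Suppose a scalar estimate reaches a given accuracy with probability at least $3/4$. By Hoeffding's inequality, the median of $R$ independent copies reaches it except with probability $e^{-R/8}=o(n^{-3})$. The algorithm takes a bounded number of medians, and its loss is always at most $Cn^2$. Failures of these medians therefore contribute $o(1)$ to the scaled risk, and we work on the event that none occurs. Steps 1–3 use $O(mR)$ queries, so $n'/n\to1$.

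**Pilot point and Hessian.** Put $\eta_t=t^{-9/10}$. By strong convexity and the noise bound, the mean squared error $\varepsilon_t$ of one run in step 1 satisfies
$$
\varepsilon_t\le(1-\mu\eta_t+C\eta_t^2)\varepsilon_{t-1}+C\eta_t^2 .
$$
Since $\eta_{t-1}-\eta_t=o(\eta_t^2)$, induction gives $\varepsilon_t\le C\eta_t$. Markov's inequality and the median step give $|\tilde x-x'_\star|\le Cn^{-2/5}$.

The robust means in step 2 have error at most $Cm^{-1/2}$. With $H'=\nabla^2F'(x'_\star)$, we obtain
$$
\|\tilde H-H'\|\le C(n^{-2/5}+n^{-1/5}+n^{1/5}m^{-1/2})\le Cn^{-1/5}.
$$
Also $|x'_\star-x_\star|\le2\delta/\mu$ and $\|H'-H\|\le C\delta$. It follows that
$$
\|\tilde BB^{-1}-I\|\le\omega,\qquad |A(\tilde x-x'_\star)-\tilde B\nabla F'(\tilde x)|\le Cn^{-3/5}. \tag{7}
$$

**Moments.** Condition on $\tilde x$. Let $U$ be the stochastic gradient at that point, and let $M'(s)$ be the moment matrix of $s\cdot U$. The $W_p$ distance from the law of $U$ to $P$ is at most
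$$
|\nabla F'(\tilde x)|+\delta+W_p(P_{\tilde x},P)\le\omega .
$$
Hölder's inequality then gives $\sup_s\|M'(s)-M_P(s)\|\le\omega$. We claim that, for small $\delta$ and large $n$, uniformly in $s$,
$$
M'(s)\preceq(1+\omega)\hat M(s),\qquad \frac I{2\log n}\preceq\hat M(s)\preceq M_P(s)+\omega I. \tag{8}
$$

Suppose first that $p>2D$, and put $\alpha=\min\{2,p/(2D)\}>1$. For independent centered variables, $\mathbb E|\sum X_i|^\alpha\le2\sum\mathbb E|X_i|^\alpha$ (von Bahr and Esseen, 1965). Each estimated moment therefore has error at most $Cm^{-(1-1/\alpha)}=o(1/\log n)$. The added term $I/\log n$ dominates this error, which proves (8).

Suppose next that $p=2D$ and $P$ is nondegenerate. Couple each copy of $U$ with a draw from $P$ at $L^p$ distance at most $\omega$, independently across copies. The two sets of empirical moments differ by at most $\omega$ in $L^1$, and the empirical moments of $P$ converge in $L^1$. Markov's inequality and the median step give $\sup_s\|\hat M(s)-M_P(s)\|\le\omega$. By compactness of the sphere, $M_P(s)$ is uniformly positive definite. This again proves (8).

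**Risk.** Condition on steps 1–4. Each summand in step 5 has mean
$$
\sum_j\mathbb Eg_j(s_j\cdot U)=\tilde B\nabla F'(\tilde x).
$$
By (8), its second moment is
$$
\sum_j\frac{\|g_j\|^2_{M'(s_j)}}{\pi_j}\le(1+\omega)\Gamma^2 .
$$
For large $n$ the final projection cannot increase the loss. By (7), the scaled conditional risk is at most $Cn^{-1/5}+(1+\omega)\Gamma^2$.

Fix any design $(s_j^0,g_j^0)$ for $B$. Then $(s_j^0,\tilde BB^{-1}g_j^0)$ is a design for $\tilde B$. Equations (7) and (8) give
$$
\Gamma\le\sum_j\|g_j^0(s_j^0\cdot\xi)\|_{L^2(P)}+\omega .
$$
Take the two limits, and then the infimum over the fixed design. ∎

*Proof of the upper bound in Theorem 3.2.* Here the algorithm may use $P$. Fix $\epsilon>0$ and replace step 3 by $\hat M(s)=M_P(s)+\epsilon I$. For small $\delta$ and large $n$, we have $M'(s)\preceq\hat M(s)$. The preceding argument bounds the limiting risk by
$$
\Big(\sum_j\|g_j^0\|_{M_P(s_j^0)+\epsilon I}\Big)^2
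$$
for every fixed design. Let $\epsilon\downarrow0$ and take the infimum. ∎

*Proof of Corollary 3.4.* In (i), a difference quotient differs from the directional derivative by at most $L'/n$ in conditional $L^p$. In step 1, Young's inequality replaces $\mu$ by $\mu/2$ and adds a term $C\eta_t/n^2\le C\eta_t^2$. The means in step 2 and all moments of order at most $2D$ change by $O(1/n)$. Hence (7) and (8) remain valid, with $M'(s)$ now the moment matrix of the quotient.

By (8), the coefficient norms of the chosen polynomials sum to at most $C\Gamma\sqrt{\log n}$. The additional bias in step 5 is therefore $O(\sqrt{\log n}/n)$, which is negligible.

For (ii), the same calculation applies to the algorithm that uses $M_P(s)+\epsilon I$, and it gives the upper bound. For the lower bound, repeat Section A.2 with $\chi\equiv1$, $T\equiv I$, and $r=\infty$. An answer is then $F(x)-F(y)+(x-y)\cdot\xi$ with $\xi\sim Q_\theta$. It reveals at most one projection of $\xi$, so the information bound is unchanged. ∎

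### A.4 Evaluation of the cost

*Proof of Proposition 4.1.* A design of degree one has $g_j(t)=a_jt+b_j$ with $\sum_ja_js_j^\top=B$. Since $P$ is centered, its cost is at least
$$
\sum_j|a_j||S^{1/2}s_j|\ge\|BS^{1/2}\|_{\rm nuc}=\operatorname{tr}V^{1/2}.
$$
The identity $Bv=\sum_iu_i\,(B^\top u_i)\cdot v$ attains this value. ∎

An invertible linear change of variables preserves ridge polynomials and their degrees. In the remaining proofs we therefore replace $\xi$ by $\zeta=B\xi$ and $B$ by $I$.

*Proof of Theorem 4.2.* **The inequalities.** Clearly $\mathcal C_D\le\mathcal C_1$. The triangle inequality gives $\mathcal C_D^2\ge\operatorname{tr}V\ge\mathcal C_1^2/d$.

Let $h=(V^{1/2})^+\zeta$, where $+$ denotes the pseudoinverse. Then $\mathbb E(h\cdot\zeta)=\mathcal C_1$. In an eigenbasis of $V$, the nonzero coordinates of $h$ are centered and orthonormal in $L^2$. The centered polynomials of degree at most $D$ in $s\cdot\zeta$ form a space of dimension at most $D$. By Bessel's inequality, the coordinatewise projection of $h$ onto this space has squared norm at most $D$. Hence
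$$
\mathbb E\{h\cdot g(s\cdot\zeta)\}\le\sqrt D\,\|g(s\cdot\zeta)\|_{L^2}.
$$
Summing over a design gives $\mathcal C_1\le\sqrt D\,\mathcal C_D$.

For an elliptical law, $\mathbb E(h\mid s\cdot\zeta)$ is linear in $s\cdot\zeta$. The same argument then holds with $1$ in place of $D$, so $\mathcal C_D=\mathcal C_1$.

**The simplex.** Normalize so that $V=I$. By monotonicity in $D$ and the lower bound, it suffices to treat $D\le d$. Partition the $d+1$ vertices into $D+1$ nonempty groups. Some affine function takes the values $0,\ldots,D$ on these groups. By interpolation, $\mathbb E(\zeta\mid\text{group})$ agrees on the vertices with a ridge polynomial of degree at most $D$.

The coordinates of $\zeta$ form an orthonormal basis of the centered functions on the vertices. This conditional expectation therefore equals $\Pi\zeta$ for an orthogonal projection $\Pi$ of rank $D$, and its norm is $\sqrt D$. Vertex permutations act irreducibly on $\mathbb R^d$, so the average of $\Pi$ over them is $(D/d)I$.

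Multiplying this average by $d/D$ gives a sum of ridge polynomials that has cost $d/\sqrt D$ and equals $v$ at every vertex $v$. It remains to correct this sum away from the vertices at no cost.

Use affine coordinates $y$ in which the vertices are $0,e_1,\ldots,e_d$. For $2\le k\le D$ and $a\in\{0,\ldots,k-1\}^d$, the ridge polynomial
$$
z_{k,a}(y)=\prod_{l=0}^{k-1}(a\cdot y-l)
$$
vanishes at all vertices and so has zero cost.

The leading forms $(a\cdot y)^k$ span the homogeneous polynomials of degree $k$. Otherwise, some nonzero homogeneous polynomial of degree $k$ in $a$ would vanish on the grid $\{0,\ldots,k-1\}^d$. Evaluation at $e_i$ shows that its coefficient of $a_i^k$ is zero. It thus has degree below $k$ in each variable, and vanishing on the grid forces it to be zero.

By descending induction on the degree, every polynomial of degree at most $D$ is an affine function plus a linear combination of the $z_{k,a}$. If it vanishes at the vertices, the affine part is zero. Applying this to each coordinate of the discrepancy gives an exact design of cost $d/\sqrt D$.

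**Smoothing.** The cost of each fixed design under $P_\sigma$ converges to its cost under $P$. Together with (2), this proves the last assertion. ∎

*Proof of Proposition 4.3.* Here $\mathcal C_1=d$. Every $\mathbb R^d$-valued polynomial of degree at most $D$ is a sum of ridge polynomials of degree at most $D$. The infimal cost of such a decomposition is a seminorm on this finite-dimensional space.

Suppose $\mathcal C_D=d$. By the Hahn–Banach theorem, there is a linear functional $\Lambda$ that takes the value $d$ at the identity map and satisfies $|\Lambda\{g(s\cdot v)\}|\le\|g(s\cdot\zeta)\|_{L^2}$. For every orthonormal basis, $v=\sum_is_i(s_i\cdot v)$, and each term has norm one. Therefore $\Lambda\{s(s\cdot v)\}=1$ for every unit $s$.

A functional of norm at most one that takes the value one at a unit vector is the inner product with that vector. Hence
$$
\Lambda\{g(s\cdot v)\}=\mathbb E\{(s\cdot\zeta)\,s\cdot g(s\cdot\zeta)\},\qquad|s|=1. \tag{9}
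$$
Take $g(t)=e_1t^k$ with $k\le D$, and extend by homogeneity. This gives the polynomial identity
$$
|s|^2\Lambda\{e_1(s\cdot v)^k\}=(e_1\cdot s)\,\mathbb E(s\cdot\zeta)^{k+1}.
$$
For $d\ge2$, the polynomial $|s|^2$ is irreducible over $\mathbb R$ and does not divide $e_1\cdot s$. It must therefore divide $\mathbb E(s\cdot\zeta)^{k+1}$.

Conversely, suppose the divisibility conditions hold. They are automatic for moments of orders one and two. For $0\le k\le D$, the expression $(e_i\cdot s)\,\mathbb E(s\cdot\zeta)^{k+1}/|s|^2$ is then a homogeneous polynomial of degree $k$ in $s$. By matching coefficients, define $\Lambda$ so that $\Lambda\{e_i(s\cdot v)^k\}$ equals this polynomial.

This functional satisfies (9) and takes the value $d$ at the identity map. By Cauchy–Schwarz, the right side of (9) is at most $\|g(s\cdot\zeta)\|_{L^2}$. Every design therefore costs at least $d$. ∎
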